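# Critical Limits of Convex Semi-infinite Programs on a Circle with Narrow Separated Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng, Chen, Chen and Yiu identify the limit of a minimax semi-infinite program, as the number $L$ of basis functions grows, with the largest value of its pointwise subproblems. We determine how large $L$ must be for this formula to apply to the causal filter basis $1,z,\dots,z^{L-1}$. The data are fixed, convex and coercive. The index set is the unit circle with shrinking, well-separated gaps of lengths $\delta_j$, whose number may grow. We prove that the pointwise formula gives the limit for all continuous data if and only if $L\sum_j\delta_j^2\to\infty$. We also find every other limit. If the masses $L\delta_j^2/32$, placed at the gaps, converge to a measure $\mu$, then the optimal values converge to the value of an explicit $H^\infty$ problem. The singular part of $\mu$ supplies an inner factor. The density of $\mu$ enlarges each constraint set to a sublevel set of its Siciak extremal function. The data may also jump at finitely many gaps for which $L\delta_j^2$ stays away from zero.

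**Keywords** Semi-infinite programming · Filter design · $H^\infty$ optimization · Siciak extremal function

**Mathematics Subject Classification** 90C34 · 30E10 · 30H05 · 32U35

## 1 Introduction

Minimax design of filters and beamformers leads to semi-infinite programs. The unknown is a combination of $L$ basis functions, and there are constraints at every frequency in a compact set $\Omega$. Following [2], Feng, Chen, Chen and Yiu [1] compute the limit of the optimal values, under nondegeneracy conditions, by solving a separate subproblem at each frequency. They propose this limit as a guide for choosing $L$. A related principle for matrix inequalities is due to Bliman [3].

For the causal basis $1,z,\dots,z^{L-1}$, the limit depends discontinuously on $\Omega$. If $\Omega$ omits an arc of the unit circle, however short, polynomials are dense in $C(\Omega)$ and the pointwise formula holds for convex coercive data. On the whole circle, the limit is instead the value of an $H^\infty$ problem of the kind studied in [4,5], which can be strictly larger. The pointwise formula must therefore fail to be uniform as the gaps close.

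The closest earlier results concern special objectives. Extremal polynomials on fixed arcs are treated by Widom [6], Thiran and Detaille [7] and Eichinger [8]. Baratchart, Leblond and Partington [9] study $H^\infty$ approximation on a fixed subset of the circle, with a norm bound on its complement in place of a degree bound. For linear-phase filters, whose delay grows with $L$, the length needed for a transition band of width $\delta$ has order $1/\delta$ [10]. For reduced delay there are empirical formulas [11].

We treat arbitrary fixed convex coercive data in any dimension, with narrow separated gaps. We show that the critical length is $1/\sum_j\delta_j^2$, and we compute the limit at that scale. For continuous data, the possible limits correspond one-to-one to the finite positive measures on the circle, together with one infinite case. The zero measure gives the classical $H^\infty$ problem, and the infinite case gives the formula of [1]. We know of no earlier description of the intermediate limits.

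Section 2 sets up the problem and its limit. Section 3 proves a lower bound and then constructs polynomials that attain it. Section 4 solves some examples, and Section 5 concludes.

## 2 Problem Formulation

Let $\mathbb D$ be the unit disc, $\mathbb T$ its boundary, $\sigma$ normalized arc length, and $d$ the arc-length distance. For compact $\Omega\subset\mathbb T$, consider

$$P(L,\Omega)\qquad \min_{y,\,p}\ y\quad\text{s.t.}\quad g(p(\zeta),\zeta)-y\le0,\quad\forall\zeta\in\Omega,$$

where $p(z)=\sum_{k=0}^{L-1}x_kz^k$ and $x_k\in\mathbb C^N$. Its optimal value $y^{*L}(\Omega)$ is nonincreasing in $L$. Several constraints are covered by taking $g=\max_i g_i$. For convex problems invariant under conjugation, averaging $p(z)$ with $\overline{p(\bar z)}$ shows that real coefficients suffice.

As in the general formulation of [1], $g$ does not depend on $L$. Thus the desired delay is fixed, unlike the delay $(L-1)/2$ used in [1, Example 4.2].

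**Assumption 1** *There is a finite set $Z\subset\mathbb T$, possibly empty, such that $g:\mathbb C^N\times(\mathbb T\setminus Z)\to\mathbb R$ is continuous and has one-sided limits at $Z$, locally uniformly in its first argument. Moreover, $g(H,\zeta)$ is convex in $H$ and tends to infinity as $|H|\to\infty$, uniformly in $\zeta$.*

**Assumption 2** *Each $\Omega_n$ is the complement of a nonempty finite family of open arcs $I_j$ with disjoint closures, centres $\zeta_j$ and lengths $\delta_j$. Every point of $Z$ is one of the centres. As $n\to\infty$,*

$$\lambda:=\sum_j\delta_j\to0,\qquad \varepsilon:=\max_j\sum_{k\ne j}\frac{\delta_k^2}{d(I_j,I_k)^2}\to0 .$$

We usually suppress the dependence on $n$, and assume $\lambda,\varepsilon<1$. Assumption 2 allows finitely many shrinking gaps at fixed positions. It also allows $M$ equally spaced gaps of length $\delta$ with $M\delta\to0$.

Put

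$$y^*=\sup_{\zeta\notin Z}\min_H g(H,\zeta),\qquad K_y(\zeta)=\{H:g(H,\zeta)\le y\}.$$

The value that the method of [1] assigns to $\Omega_n$ is $\max_{\Omega_n}\min_H g$. It is a lower bound for $y^{*L}(\Omega_n)$, and it tends to $y^*$.

For $y>y^*$, the sets $K_y(\zeta)$ are nonempty, compact and convex, and lie in a ball $|H|\le R=R(y)$. A strict inequality $g(H,\zeta)<y$ persists for nearby $\zeta$. Hence a partition of unity on the circle cut at $Z$ gives a piecewise continuous function $h$, with jumps only in $Z$, such that

$$h(\zeta)\in K_y(\zeta),\qquad\zeta\notin Z.\tag{1}$$

Given lengths $L_n\to\infty$, define

$$\mu_n=\frac{L_n}{32}\sum_j\delta_j^2\,[\zeta_j],$$

where $[\zeta]$ is the unit mass at $\zeta$. Convergence of measures always means weak-star convergence. For a finite positive measure $\mu$, let $\mu'$ be the density of its absolutely continuous part with respect to $\sigma$, and let

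$$b_\mu(z)=\exp\Big(-\int\frac{\xi+z}{\xi-z}\,d\mu(\xi)\Big).$$

Then $b_\mu$ belongs to $H^\infty$, the space of bounded analytic functions on $\mathbb D$, and $|b_\mu|=e^{-\mu'}$ a.e. on $\mathbb T$.

The Siciak extremal function [12] of a compact set $K\subset\mathbb C^N$ is

$$V_K(H)=\sup\Big\{\tfrac1k\log|P(H)|:\ k\ge1,\ \deg P\le k,\ \|P\|_K\le1\Big\},$$

where $P$ ranges over complex polynomials. For convex $K$, it vanishes exactly on $K$. For $N=1$ and a convex body $K$, it is the Green function with pole at infinity.

The limit problem has the value

$$Y(\mu)=\inf\Big\{y>y^*:\ \exists F\in(H^\infty)^N,\ \ V_{K_y(\zeta)}\Big(\frac{F(\zeta)}{b_\mu(\zeta)}\Big)\le\mu'(\zeta)\ \text{ a.e.}\Big\}.\tag{2}$$

It is finite, because $F=0$ is feasible for large $y$. If $\mu$ is singular, then (2) reduces to

$$Y(\mu)=\inf_{F\in(H^\infty)^N}\ \operatorname*{ess\,sup}_{\zeta\in\mathbb T}\ g\big(\overline{b_\mu(\zeta)}F(\zeta),\zeta\big).\tag{3}$$

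In particular, $Y(0)$ is the classical $H^\infty$ value.

## 3 Optimal Value Analysis

### 3.1 Polynomials on a Set with Narrow Gaps

Let $\Gamma_j$ be the Green function of the complement of the arc $\mathbb T\setminus I_j$, with pole at infinity and value zero on the arc. Explicitly,

$$\Gamma_j(\zeta_jz)=\tfrac12\log|z|+\log\big|w+\sqrt{w^2-1}\big|,\qquad w=\frac{z^{1/2}+z^{-1/2}}{2\cos(\delta_j/4)},$$

where the root is chosen to make the last modulus at least one. Consequently,

$$\Gamma_j(0)=-\log\cos\frac{\delta_j}4=\frac{\delta_j^2}{32}+O(\delta_j^4),\qquad \cosh\Gamma_j(\zeta_je^{ix})=\frac{\cos(x/2)}{\cos(\delta_j/4)}\quad(|x|\le\delta_j/2).\tag{4}$$

The Riesz measure $\Delta\Gamma_j/2\pi$ is $\omega_j\sigma$, where $\omega_j=0$ on $I_j$ and

$$\omega_j(\zeta_je^{ix})^2=1+\frac{\sin^2(\delta_j/4)}{\sin(|x|/2-\delta_j/4)\,\sin(|x|/2+\delta_j/4)}\qquad(\delta_j/2<|x|\le\pi).$$

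Both sines in the denominator are at least $(|x|-\delta_j/2)/\pi$. Hence

$$\omega_j(\zeta)-1\le\delta_j^2/d(\zeta,I_j)^2.\tag{5}$$

For $\ell>0$, define

$$\Theta_\ell(z)=\exp\Big(-\ell\sum_j\int_{I_j}\frac{\xi+z}{\xi-z}\,\Gamma_j(\xi)\,d\sigma(\xi)\Big).\tag{6}$$

Since each $\Gamma_j$ is Hölder continuous on $\mathbb T$, the function $\Theta_\ell$ is continuous on $\overline{\mathbb D}$. There $|\Theta_\ell|=\exp(-\ell\sum_j\Gamma_j)\le1$, with equality on $\Omega_n$. Also $\int\Gamma_j\,d\sigma=\Gamma_j(0)$. So, if $\ell_n/L_n\to1$, then (4) gives

$$\Theta_{\ell_n}\to b\ \text{ locally uniformly in }\mathbb D,\qquad b=\begin{cases}b_\mu,&\mu_n\to\mu,\\0,&\mu_n(\mathbb T)\to\infty.\end{cases}\tag{7}$$

The next two lemmas compare polynomials on $\Omega_n$ with $H^\infty/\Theta_\ell$. The first is a form of the Bernstein–Walsh inequality.

**Lemma 3.1** *If $\deg p\le L$, then $|p\,\Theta_{L/(1-\varepsilon)}|\le\|p\|_{\Omega_n}$ in $\mathbb D$.*

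*Proof* Put $\kappa=1/(1-\varepsilon)$ and

$$v=\log^+|z|+\kappa\sum_j(\Gamma_j-\log^+|z|).$$

This function is continuous, is harmonic off $\mathbb T$, vanishes on $\Omega_n$, and equals $\log|z|+O(1)$ at infinity. By (5), its Riesz measure on $I_j$ has density

$$1-\kappa+\kappa\sum_{k\ne j}(\omega_k-1)\le1-\kappa+\kappa\varepsilon=0.$$

Thus $\log|p|-Lv$ is subharmonic off $\Omega_n$ and bounded above near infinity. By the maximum principle, it is at most $\log\|p\|_{\Omega_n}$. Finally, $v=\kappa\sum_j\Gamma_j$ in $\mathbb D$. □

For a bounded scalar or vector function $u$ on $\mathbb T$, write $\|u\|_*$ for its $L^\infty$ distance to the bounded analytic functions.

**Lemma 3.2** *Let $\ell$ and $D$ be positive integers, and suppose that $\delta_j\ge1/D$ for all $j$. Let $f$ be a trigonometric polynomial of degree at most $D$ with $\|f\Theta_\ell\|_*<\eta$. Then there is a polynomial $p$ of degree at most $\ell+3D$ with $\|f-p\|_{\Omega_n}\le45\eta$.*

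*Proof* We add localized Chebyshev windows, so that all gaps share the same degree. Write $\zeta=\zeta_je^{ix_j}$ with $|x_j|\le\pi$. Put $d_j=\lceil1/\delta_j\rceil\le D$ and

$$k_j(\zeta)=\Big|\frac1{d_j}\sum_{r=0}^{d_j-1}e^{irx_j}\Big|^2,\qquad W(\zeta)=1+\sum_jk_j(\zeta)\,T_\ell\Big(\frac{\cos(x_j/2)}{\cos(\delta_j/4)}\Big)^2,$$

where $T_\ell$ is the Chebyshev polynomial. Then $W\ge1$ is a trigonometric polynomial of degree at most $\ell+D$. Moreover, $k_j\le\min\{1,\pi^2\delta_j^2/x_j^2\}$ everywhere, and $k_j\ge\cos^2(1/2)>1/2$ on $I_j$.

A point $\zeta\in\Omega_n$ has at most two adjacent gaps. The distance from any other gap to $\zeta$ is at least its distance to one of these two. Hence $\sum_jk_j(\zeta)\le2+2\pi^2\varepsilon$, and $W\le25$ on $\Omega_n$. On $I_j$, (4) gives $W\ge\frac12\cosh^2(\ell\Gamma_j)$. Therefore $W\ge|\Theta_\ell|^{-2}/8$ on all of $\mathbb T$.

By Fejér–Riesz factorization, $W=|Q|^2$, where $Q$ is a polynomial of degree at most $\ell+D$ without zeros in $\overline{\mathbb D}$. Thus $|Q|\le5$ on $\Omega_n$, and $1/(Q\Theta_\ell)$ has $H^\infty$ norm at most $3$.

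Choose a bounded analytic $u$ with $\|f\Theta_\ell-u\|_\infty<\eta$, and set

$$e_0=\frac fQ-\frac u{Q\Theta_\ell}.$$

Then $\|e_0\|_\infty\le3\eta$, and $e_0$ has no frequencies below $-D$. Its de la Vallée Poussin mean $e$ has degree at most $2D$, norm at most $9\eta$, and the same Fourier coefficients at all frequencies up to $D$. Hence $f/Q-e$ is analytic. So $p=f-Qe$ is an analytic trigonometric polynomial with the stated properties. □

### 3.2 The Lower Bound

**Theorem 3.1** *Under Assumptions 1 and 2, if $L_n\to\infty$ and $\mu_n\to\mu$, then*

$$\liminf_{n\to\infty}y^{*L_n}(\Omega_n)\ge Y(\mu).$$

*Proof* Let $y$ exceed the lower limit. Then $y>y^*$. Along a subsequence, there are polynomials $p_n$ of degree less than $L_n$ with $p_n(\zeta)\in K_y(\zeta)$ on $\Omega_n$. Put $\Theta^{(n)}=\Theta_{L_n/(1-\varepsilon)}$ and $F_n=p_n\Theta^{(n)}$. Lemma 3.1 gives $|F_n|\le R$. Passing to a further subsequence, we have $F_n\to F\in(H^\infty)^N$ locally uniformly.

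For a polynomial $P$ of degree at most $k$, let $\widetilde P(w,u)=w^kP(u/w)$ be its homogenization. By (7), $\widetilde P(\Theta^{(n)},F_n)$ converges boundedly in $\mathbb D$ to $\widetilde P(b_\mu,F)$. It therefore converges weak-star in $L^\infty(\mathbb T)$. On $\Omega_n$, its modulus equals $|P(p_n(\zeta))|\le\|P\|_{K_y(\zeta)}$. Since $\sigma(\Omega_n)\to1$, it follows that

$$|\widetilde P(b_\mu(\zeta),F(\zeta))|\le\|P\|_{K_y(\zeta)}\quad\text{a.e.}\tag{8}$$

By using a countable dense set of polynomials for each $k$, we can make the exceptional set independent of $P$ and $k$. As $|b_\mu|=e^{-\mu'}$, the inequalities (8) together are exactly the constraint in (2). Hence $Y(\mu)\le y$. □

### 3.3 Limit Value Analysis

To show that the lower bound is attained, we need a condition at the jumps. It is void for continuous data.

**Assumption 3** *The gaps centred at points of $Z$ satisfy $\liminf_nL_n\delta_j^2>0$.*

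We use the following classical facts [13,14]. Here $C=C(\mathbb T)$, and $H^1_0$ consists of the $H^1$ functions vanishing at zero.

- The space $H^\infty+C$ is a closed subalgebra of $L^\infty$.
- Under the pairing $\int uk\,d\sigma$, the dual of $H^1_0$ is $L^\infty/H^\infty$, and the dual of $(H^\infty+C)/H^\infty$ is $H^1_0$.
- Every $k\in H^1$ satisfies the Fejér–Riesz inequality $\int_0^1|k(r)|\,dr\le\pi\|k\|_{L^1(\sigma)}$.

**Lemma 3.3** *Let $a$ be piecewise continuous on $\mathbb T$, with finitely many jumps.*

*(a) Let $u_n$ be a bounded sequence in $H^\infty$. Suppose that $u_n\to0$ locally uniformly in $\mathbb D$, and uniformly on each radius ending at a jump of $a$. Then $\|au_n\|_*\to0$.*

*(b) If $u\in H^\infty$ has radial limit zero at each jump of $a$, then $au\in H^\infty+C$.*

*Proof* If $a$ is a trigonometric polynomial, then $au_n$ has a bounded number of negative frequencies, whose coefficients tend to zero. Uniform approximation gives (a) for continuous $a$, and (b) is then immediate as well.

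It remains to treat the sawtooth $a(e^{ix})=x$, $0<x<2\pi$, because its rotations account for all jumps. For $m\ge1$, we have $\int a\zeta^md\sigma=-i/m$. By density and the Fejér–Riesz inequality,

$$\int auk\,d\sigma=-i\int_0^1u(r)k(r)\,\frac{dr}r,\qquad k\in H^1_0 .$$

Hence $\|au\|_*\le\pi\sup_{0<r<1}|u(r)|$, which proves (a).

For (b), take $u_n=u\,((1+z)/2)^n$. Then $a(u-u_n)$ is the product of $u$ and a continuous function. By (a), $\|au_n\|_*\to0$, and $H^\infty+C$ is closed. □

The next lemma is a version of Lempert's disc formula for $V_K$; see [15]. We include a proof of the form needed here.

**Lemma 3.4** *Let $K$ be compact and convex, $0<|\beta|\le1$, and $V_K(u/\beta)\le\log(1/|\beta|)$. For every $\tau>0$, there is a $\mathbb C^N$-valued polynomial $\varphi$ such that $|\varphi(\beta)-u|<\tau$ and $\varphi(w)/w\in K$ for $|w|=1$.*

*Proof* Let $X=\{(w,wH):|w|=1,\ H\in K\}$. The hypothesis says that $|P(\beta,u)|\le\|P\|_X$ for every homogeneous polynomial $P$. Since $X$ is invariant under multiplication by unimodular scalars, the homogeneous components of any polynomial $P$ have norm at most $\|P\|_X$. Thus $|P(\beta,u)|\le(1+\deg P)\|P\|_X$. Applying this to powers of $P$ removes the factor.

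By the Hahn–Banach theorem, evaluation at $(\beta,u)$ is represented by a probability measure on $X$. With respect to it,

$$\mathbb E\,w^k=\beta^k,\qquad\mathbb E\,w^{k+1}H=\beta^ku,\qquad k\ge0.$$

If $|\beta|=1$, then $w=\beta$ almost surely and $u/\beta\in K$. In this case take $\varphi(w)=wu/\beta$.

If $|\beta|<1$, the moments show that $w$ has the Poisson density

$$\Pi(w)=\frac{(1-|\beta|^2)w}{(w-\beta)(1-\bar\beta w)}.$$

Put $\psi(w)=\mathbb E[H\mid w]\in K$. Then $\int(w\psi-u)w^k\Pi\,d\sigma=0$ for $k\ge0$, so $(w\psi-u)\Pi\in w(H^\infty)^N$. Hence $w\psi$ extends to a bounded analytic function with value $u$ at $\beta$. The Fejér means of $\psi$ take values in $K$ and have no frequencies below $-1$. Take $\varphi$ to be $w$ times a Fejér mean of sufficiently high order. □

We now join these discs into a family that is continuous off $Z$. The variable $w$ will play the role of the fast variable in two-scale homogenization [16].

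**Lemma 3.5** *Suppose that $\mu$ has an atom at each point of $Z$. Let $y>Y(\mu)$ and $\eta>0$, and let $h$ satisfy (1). There is a function*

$$\Psi(\zeta,w)=\sum_{k=0}^Ja_k(\zeta)w^k,\qquad a_k\in C(\mathbb T)^N,$$

*such that*

$$h(\zeta)+\bar w\,\Psi(\zeta,w)\in K_y(\zeta)\qquad(|w|=1,\ \zeta\notin Z),\tag{9}$$

$$\|hb_\mu+\Psi(\cdot,b_\mu)\|_*<\eta.\tag{10}$$

*Proof* Write $b=b_\mu$, and take $F$ feasible in (2) at some level below $y$. Enumerate the $\mathbb C^N$-valued polynomials with Gaussian rational coefficients as $\varphi_1,\varphi_2,\dots$. For $\tau>0$, define

$$U_i=\Big\{\zeta\notin Z:\max_{|w|=1}g(\varphi_i(w)/w,\zeta)<y\Big\},\qquad S_i=\{\zeta\in U_i:|\varphi_i(b(\zeta))-F(\zeta)|<\tau\}.$$

The sets $U_i$ are open. By Lemma 3.4 and a small perturbation of coefficients, the sets $S_i$ cover almost all of $\mathbb T$.

Choose finitely many disjoint compact sets $C_i\subset S_i$ of total measure greater than $1-\tau$. Choose continuous functions $0\le\theta_i\le1$ with disjoint compact supports in $U_i$ and with $\theta_i=1$ on $C_i$. By convexity,

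$$\Psi_\tau(\zeta,w)=\sum_i\theta_i(\zeta)\big(\varphi_i(w)-wh(\zeta)\big)$$

satisfies (9). Its coefficients are continuous on $\mathbb T$.

The functions $F_\tau=hb+\Psi_\tau(\cdot,b)$ are bounded by $R$, by the maximum principle in $w$. They converge to $F$ in measure as $\tau\to0$. Because of the atoms, $b$ has radial limit zero on $Z$, so Lemma 3.3(b) puts $F_\tau$ in $(H^\infty+C)^N$. For every $k\in H^1_0$,

$$\int F_\tau k\,d\sigma\to\int Fk\,d\sigma=0.$$

Thus the classes of $F_\tau$ tend weakly to zero in $((H^\infty+C)/H^\infty)^N$. By Mazur's theorem, a finite convex combination of them has norm less than $\eta$. The same combination of the $\Psi_\tau$ satisfies (9) and (10). □

We can now prove the main result.

**Theorem 3.2** *Suppose that Assumptions 1–3 hold and $L_n\to\infty$.*

*(a) If $\mu_n\to\mu$, then $y^{*L_n}(\Omega_n)\to Y(\mu)$.*

*(b) If $L_n\sum_j\delta_j^2\to\infty$, then $y^{*L_n}(\Omega_n)\to y^*$.*

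*Proof* The lower bounds are given by Theorem 3.1 and by the pointwise subproblems. For the upper bounds, fix $0<\eta<1$.

In case (a), fix $y>Y(\mu)$ and take $h,\Psi$ from Lemma 3.5. Assumption 3 provides the required atoms. In case (b), fix $y>y^*$, take $h$ from (1), and put $\Psi=0$. With $b$ as in (7), both cases satisfy (9) and

$$\|hb+\Psi(\cdot,b)\|_*<\eta.\tag{11}$$

Also $|\Psi|\le2R$ for $|w|\le1$.

**(i) Choice of scales.** Write $L=L_n$. Choose $t=t_n\to\infty$ so slowly that $t^4\lambda\to0$ and $t^4/L\to0$. Set

$$D=\lfloor L/t\rfloor,\qquad\rho=t^2/L,\qquad\ell=L-3D-1.$$

Then $\ell/L\to1$ and $D\rho\to\infty$.

Fill in every gap shorter than $1/D$. This only adds constraints, and it changes $\mu_n$ by mass $O(t\lambda)=o(1)$. For large $n$, the gaps centred in $Z$ remain. We may therefore assume that

$$\delta_j\ge1/D\ge\rho/t\quad\text{for all }j.$$

If no gap remains, all sums over $j$ are empty and the argument is unchanged. Put $\Theta=\Theta_\ell$.

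On the middle half of $I_j$, (4) gives $\Gamma_j\ge c\delta_j$. Here and below, $c$ denotes positive constants independent of $n$. The harmonic measure of that middle half at $r\zeta_j$ is at least $c\min\{1,\delta_j/(1-r)\}$. For $\zeta_j\in Z$, Assumption 3 therefore shows that $\Theta\to0$ uniformly on the middle half of $I_j$, and that

$$|\Theta(r\zeta_j)|\le\exp\big(-c\min\{\sqrt L,\ 1/(1-r)\}\big).$$

Together with (7), this shows that $\Theta\to b$ uniformly on every radius ending in $Z$.

**(ii) A slowly varying substitute for $\Theta$.** Put $B(z)=\Theta((1-\rho)z)$ and

$$A(\zeta)=\sum_j\frac{\delta_j^2}{d(\zeta,\zeta_j)^2},\qquad E=\{A\ge t^{-3}\},\qquad E'=\{A\ge t^{-3}/4\}.$$

If $\zeta\notin E$, then $d(\zeta,\zeta_j)>\delta_j$ for all $j$, so $|\Theta(\zeta)|=1$. For $\xi\in I_j$, the kernel in (6) changes by $O(\rho/d(\zeta,\zeta_j)^2)$ between $z=\zeta$ and $z=(1-\rho)\zeta$. By (4),

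$$|B(\zeta)-\Theta(\zeta)|=O(\rho LA(\zeta))=O(1/t),\qquad\zeta\notin E.\tag{12}$$

The points within distance $\delta_j$ of some $\zeta_j$ have measure at most $\lambda/\pi$. The integral of $A$ over the remaining points is also at most $\lambda/\pi$. Markov's inequality gives $\sigma(E')\le2t^3\lambda$.

The set $E'$ contains the $\rho$-neighbourhood of $E$. To see this, let $\zeta\in E$ and $d(\zeta,\zeta')\le\rho$. If $d(\zeta,\zeta_j)\ge\rho$ for all $j$, then $A(\zeta')\ge A(\zeta)/4$. Otherwise, for some $j$, we have $A(\zeta')\ge\delta_j^2/(4\rho^2)\ge t^{-2}/4$.

**(iii) An analytic cutoff.** We remove $E$ with an almost real analytic multiplier, a device that goes back to Havin [17]. Let $\Lambda$ be the conformal map of $\mathbb D$ onto $\{u:\operatorname{dist}(u,[0,1-\eta])<\eta\}$ with $\Lambda(0)=0$ and $\Lambda'(0)>0$. It is continuous on $\overline{\mathbb D}$, is bounded by one, and satisfies $\Lambda(1)=1$. Define

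$$\psi(z)=t\int_{E'}\frac{\xi+(1-\rho)z}{\xi-(1-\rho)z}\,d\sigma(\xi),\qquad\chi=\Lambda(e^{-\psi}).$$

We have $\operatorname{Re}\psi\ge0$ and $\psi(0)\le2t^4\lambda\to0$. Hence $\chi\to1$ locally uniformly in $\mathbb D$. The neighbourhood property in (ii) gives $\operatorname{Re}\psi\ge ct$ on $E$. Hence $\chi\to0$ uniformly on $E$.

**(iv) Construction of the polynomial.** Obtain $h_n$ from $h$ by linear interpolation across the arcs of radius $\rho$ centred in $Z$. For large $n$, these arcs lie in the middle halves of their gaps. Thus $h_n=h$ on $\Omega_n$, and $(h_n-h)\Theta\to0$ uniformly. On $\mathbb T$, put

$$u_n=h_n+\chi\,\bar B\,\Psi(\cdot,B).$$

Cauchy's estimate gives $|B'|,|\chi'|\le1/\rho$ on $\mathbb T$. Since $D\rho\to\infty$, the modulus of continuity of $u_n$ at scale $1/D$ tends to zero. Jackson's theorem gives trigonometric polynomials $f_n$ of degree at most $D$ with $\|f_n-u_n\|_\infty\to0$.

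Use (12) outside $E$ and $\chi\to0$ on $E$. With errors uniform in $\zeta$, we obtain

$$f_n=h+\chi\,\bar\Theta\,\Psi(\cdot,\Theta)+o(1)\quad\text{on }\Omega_n,\tag{13}$$

$$f_n\Theta=h\Theta+\chi\Psi(\cdot,\Theta)+o(1)\quad\text{on }\mathbb T\setminus Z.\tag{14}$$

The values of $\chi$ lie within $\eta$ of $[0,1]$. By (1), (9), (13) and convexity,

$$\operatorname{dist}(f_n(\zeta),K_y(\zeta))\le2R\eta+o(1),\qquad\zeta\in\Omega_n.$$

Next, apply Lemma 3.3(a) to $h(\Theta-b)$ and to each $a_k(\chi\Theta^k-b^k)$. From (11) and (14), we get $\|f_n\Theta\|_*<\eta$ for large $n$. Lemma 3.2 now gives a polynomial $p_n$ of degree at most $\ell+3D=L-1$ such that

$$\operatorname{dist}(p_n(\zeta),K_y(\zeta))\le(2R+45)\eta+o(1),\qquad\zeta\in\Omega_n.$$

By Assumption 1, $g$ is Lipschitz in $H$ on bounded sets, uniformly in $\zeta$. Since $R$ does not depend on $\eta$, letting $\eta\to0$ gives $\limsup_ny^{*L_n}(\Omega_n)\le y$. Finally, let $y$ decrease to $Y(\mu)$ in case (a), and to $y^*$ in case (b). □

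This determines the order of the length needed for every target strictly between the pointwise value and the $H^\infty$ value.

**Corollary 3.1** *Suppose that Assumptions 1 and 2 hold, and that the gaps centred in $Z$ satisfy $\delta_j^2\ge c\sum_k\delta_k^2$ for a fixed $c>0$. Let $y^*<y<Y(0)$, and let $L_n(y)$ be the least $L$ with $y^{*L}(\Omega_n)\le y$. There are $c_1,c_2>0$ such that, for large $n$,*

$$\frac{c_1}{\sum_j\delta_j^2}\le L_n(y)\le\frac{c_2}{\sum_j\delta_j^2}.$$

*Proof* Suppose that the upper bound fails. Along a subsequence, there are then lengths $L_n$ with $L_n\sum_j\delta_j^2\to\infty$ and optimal value above $y$. Assumption 3 holds for them, so this contradicts Theorem 3.2(b).

Suppose that the lower bound fails. Along a subsequence, there are then lengths $L_n$ with $L_n\sum_j\delta_j^2\to0$ and optimal value at most $y$. By monotonicity, we may also arrange that $L_n\to\infty$. Theorem 3.1 gives $Y(0)\le y$, a contradiction. □

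## 4 Examples

**Example 4.1** Let $g(H,\zeta)=q(\zeta H)$, where $q$ is convex and coercive on $\mathbb C^N$. Put $K_y=\{q\le y\}$ and $s=\mu(\mathbb T)$. We claim that

$$Y(\mu)=\inf\{y>\min q:\ V_{K_y}(0)\le s\}.\tag{15}$$

The constraint in (2) says that $|\widetilde P(b_\mu,zF)|\le\|P\|_{K_y}$ a.e. on $\mathbb T$, for every homogenization $\widetilde P$. The maximum principle at $z=0$, where $b_\mu=e^{-s}$, gives $V_{K_y}(0)\le s$.

Conversely, suppose that $V_{K_y}(0)\le s$, and let $y'>y$. Apply Lemma 3.4 with $\beta=e^{-s}$, $u=0$ and small $\tau$, and subtract $w\varphi(\beta)/\beta$ from $\varphi$. The resulting polynomial $\varphi$ vanishes at $\beta$ and satisfies $\varphi(w)/w\in K_{y'}$ on $\mathbb T$. By the maximum principle in $w$, the function $F(z)=\varphi(b_\mu(z))/z$ is feasible at level $y'$. This proves (15).

Now take $N=1$, $\alpha_1,\alpha_2>0$ and

$$q(u)=\frac{(\operatorname{Re}u-1)^2}{\alpha_1^2}+\frac{(\operatorname{Im}u)^2}{\alpha_2^2}.$$

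There is one constraint, and its real Hessian is positive definite. So the nondegeneracy conditions of [1] hold, and $y^*=0$. The exterior of the ellipse $K_y$ is parametrized by

$$u=1+\tfrac12\sqrt y\,\big((\alpha_1+\alpha_2)w+(\alpha_1-\alpha_2)/w\big),\qquad|w|>1,$$

and there $V_{K_y}(u)=\log|w|$. Under Assumption 2, if $L_n\to\infty$ and $L_n\sum_j\delta_j^2/32\to s<\infty$, then Theorem 3.2, applied to subsequences, gives

$$y^{*L_n}(\Omega_n)\to(\alpha_1\cosh s+\alpha_2\sinh s)^{-2}>0 .$$

For $\alpha_1=\alpha_2=1$ and fixed $0<y<1$, it follows that

$$L_n(y)\sim\frac{16\log(1/y)}{\sum_j\delta_j^2}.$$

With a single gap, this last case agrees with the Chebyshev asymptotics in [7,8].

**Example 4.2** Let $N=1$ and $g(H,\zeta)=|H-G(\zeta)|^2$. Then $V_{K_y(\zeta)}(H)=\log^+(|H-G(\zeta)|/\sqrt y)$, and the constraint in (2) becomes $|F-b_\mu G|\le\sqrt y$. Therefore

$$Y(\mu)=\|b_\mu G\|_*^2 .$$

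For $G(\zeta)=1/(\zeta-z)$ with $z\in\mathbb D$, duality gives $\|G\|_*=1/(1-|z|^2)$. Since $(b_\mu-b_\mu(z))G\in H^\infty$,

$$Y(\mu)=\frac{|b_\mu(z)|^2}{(1-|z|^2)^2}>0=y^*.\tag{16}$$

Formula (16) shows that the hypotheses on $\mu_n$ in Theorem 3.2 cannot be weakened.

**Corollary 4.1** *Let Assumption 2 hold and let $L_n\to\infty$. Consider all data satisfying Assumption 1 with $Z=\emptyset$.*

*(a) The optimal values converge to $y^*$ for all such data if and only if $L_n\sum_j\delta_j^2\to\infty$.*

*(b) They converge for all such data if and only if $\mu_n$ converges or $\mu_n(\mathbb T)\to\infty$.*

*(c) Every finite positive measure is the limit of $\mu_n$ for some such sequence $(\Omega_n,L_n)$. Distinct measures give distinct limits for some data.*

*Proof* Every subsequence of $\mu_n$ has a further subsequence that converges or whose mass tends to infinity. The values (16), as $z$ varies, determine the Poisson integral of $\mu$, and hence $\mu$ itself. They are positive for finite $\mu$, whereas the limits in the infinite case are zero. With Theorem 3.2, this proves (a), (b) and the last assertion of (c).

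To realize a given measure, approximate it by finite sums $\sum_js_j[\zeta_j]$ with $s_j>0$. For each sum, take $\delta_j=\sqrt{32s_j/L}$. Choosing $L$ large enough makes $\lambda$ and $\varepsilon$ as small as required. □

**Example 4.3** Consider a regularized beamformer with fixed desired responses,

$$g(H,\zeta)=\max_{1\le i\le m}|A_i(\zeta)^TH-G_i(\zeta)|^2+\gamma|H|^2,\qquad\gamma>0.$$

Suppose that $A_i$ and $G_i$ are continuous, except for jumps at the fixed centres $\zeta_1,\dots,\zeta_M$ of the transition bands. If $L\to\infty$ and $L\delta_j^2/32\to s_j\in(0,\infty)$, the optimal values converge to (3) with

$$b_\mu(z)=\prod_{j=1}^M\exp\Big(-s_j\frac{\zeta_j+z}{\zeta_j-z}\Big).$$

In the limit, each transition band allows the causal response to be divided by one explicit all-pass factor.

## 5 Conclusions

For fixed continuous convex coercive data and narrow separated gaps, the pointwise formula of [1] for causal filters extends to the whole range $L\sum_j\delta_j^2\to\infty$. It extends no further, even for a single strongly convex quadratic constraint. At the critical scale, the limit is given by (2) and depends on the gaps only through one measure. Nonconvex data, clustered gaps and delays that grow with $L$ are not covered, and no rate of convergence to (2) is claimed.
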